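# The Minimax Rate of Nonsmooth Federated Learning under General Client Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL), the server hears from a random subset of clients in each round. The law of this subset may be skewed, correlated across clients and time-varying. Existing results analyze particular algorithms or particular laws, and leave open what a given law permits. We answer this question, up to logarithmic factors, for convex and possibly nonsmooth losses. To every participation process that is independent across rounds we attach an *effective horizon* $T_*$, defined by how accurately one weighted average of client vectors can be estimated. If no client has majority weight and local steps are plentiful, the minimax error is $\tilde\Theta(1/T_*)$. For identically distributed participation, with any number $T$ of rounds and $H$ of local steps, it is of order $1/T_*+1/\sqrt{TH}$, up to one logarithm on the first term. The lower bounds hold law by law, against all randomized methods. In the identically distributed case, a method that does not know the law attains the upper bound up to an additive $\tilde O(T^{-3/2})$ term.

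## 1. Introduction

FL trains one model on data that stay with $N$ clients [1]. The clients take local steps, and a server combines their messages. The server rarely controls whose messages arrive. Some devices are seldom online, devices in one region fail together, and availability changes over the day.

Rahimi and Kalogerias [2] model this by an arbitrary law $q$ on subsets $S\subseteq[N]$. They show that Federated Averaging (FedAvg) with an unweighted mean converges at rate $O(1/\sqrt T)$ on the objective with weights $p_i=\mathbb E[\mathbb I[i\in S]/|S|]$. They ask whether knowledge of these weights allows better aggregation. Their later work treats other target weights [3] and risk-averse objectives [4], again at rate $O(1/\sqrt T)$. We study the underlying question:

> ***What is the best accuracy that any method can reach under a given participation law? Must the law be known to reach it?***

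Let client $i$ have loss $f_i$ and a prescribed weight $w_i>0$, with $\sum_iw_i=1$. The problem is

$$\boxed{\ \min_{\theta\in\mathcal C}\ F(\theta)=\sum_{i=1}^Nw_if_i(\theta).\ }\tag{1}$$

The choice $w=p$ gives the objective of [2].

For nonsmooth losses, the answer is known at two extremes. Under full participation, the rate $1/T+1/\sqrt{TH}$ is attainable [8–10], and both terms are necessary [11, 22]. With one proximal query per round and uniform weights, the rate for large $T$ is $\tilde\Theta(\sqrt N/T)$ [12]. For general known laws, primal–dual methods with exact proximal steps have $O(1/T)$ guarantees [13, 14], with constants computed from the statistics of a single round. Methods for unknown or changing availability mostly concern smooth losses [5–7]. To our knowledge, none of these works gives matching bounds for a general law.

***We show that optimizing is essentially as hard as averaging.*** Our contributions are as follows.

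- We define the effective horizon $T_*$ and give a method with error $O(\log(2T_*)/T_*)$ when $H\ge T_*$. For a fixed law, the cost of limited local work is $O(1/\sqrt{TH})$, whatever the law (Theorem 1).
- We prove a lower bound that matches up to logarithms, for every law. It turns vectors that are hard to average into losses that are hard to minimize (Theorem 2).
- We answer the question of [2]. Without knowledge of $p$, the rate $1/\sqrt T$ cannot be improved in general. Given the weights and enough local steps, the rate is $1/T$. Further knowledge of $q$ is then worth at most a logarithmic factor after a polynomial burn-in (Section 5).

Several tools come from earlier work. The averaging problem is a weighted form of the one introduced by Chen, Valiant and Valiant [15], which Brown-Cohen [16] solves by online learning. Anchoring at old iterates appears in [17, 18], anchors at several time scales in [19], and nested difference estimators in [20]. Chains split between clients, direct sums and random rotations are standard in lower bounds [11, 12]. Lemma 7 adapts a construction of Graf [21] from scattering theory.

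## 2. Discovering the Effective Horizon

**Assumption 1 (Losses).** The set $\mathcal C\subset\mathbb R^d$ is closed and convex, contains $0$, and lies in the unit ball. Each $f_i$ is convex and $1$-Lipschitz on $\mathcal C$. At any $\theta\in\mathcal C$, client $i$ can draw a fresh unbiased subgradient $\nabla f_i(\theta;\xi)$ with second moment at most $1$.

With radius $R$ and gradient bound $G$, every error bound below is multiplied by $GR$.

**Assumption 2 (Participation).** The sets $S^t\sim q_t$, $t=1,\dots,T$, are independent of each other and of all other randomness.

Empty sets and deterministic schedules are allowed. We call participation *iid* if $q_t=q$ for all $t$.

We use the protocol of [2]. In round $t$ the server broadcasts, each client makes up to $H$ oracle calls, and the messages of the clients in $S^t$ arrive. An absent client may instead sleep, and replay the missed broadcasts and steps when it returns.

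A *method* is any randomized protocol of this form, with unrestricted messages and memory, in which the server outputs $\hat\theta\in\mathcal C$. Until Section 5 it may know the laws. With $\theta^*$ solving (1), the minimax error is

$$\mathcal E=\inf_{\text{methods}}\ \sup_{d,\ \text{instances}}\ \mathbb E[F(\hat\theta)-F(\theta^*)].$$

The letters $c,C$ denote positive universal constants. Intervals such as $(t,t')$ and $(t,t']$ are sets of integers.

Consider first a simpler task. Each client holds a fixed vector $g_i$, and the server must estimate $\bar g=\sum_iw_ig_i$ during an interval $I$. It hears from $U(I)=\bigcup_{t\in I}S^t$.

A *rule* for $I$ is a vector $a\in\mathbb R^N$ that is determined by $(S^t)_{t\in I}$ and supported on $U(I)$. Its estimate is $\sum_ia_ig_i$, and its residual is $b=w-a$. We say that $\mu\in\mathbb R_+^N$ *certifies* the rule if $\mathbb E[bb^\top]\preceq\operatorname{diag}\mu$. Equivalently,

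$$\mathbb E\Big\|\sum_ib_ig_i\Big\|^2\le\sum_i\mu_i\|g_i\|^2\quad\text{for all vectors }g_i.\tag{2}$$

Let $\Lambda=\{\lambda:\lambda\ge w,\ \sum_i\lambda_i=2\}$. For $\lambda\in\Lambda$, the *averaging error* $\rho_\lambda(I)$ is the least $\rho\ge0$ such that $\rho^2\lambda$ certifies some rule for $I$. It does not increase as $I$ grows. Also, $\rho_\lambda(\emptyset)^2=\sum_iw_i^2/\lambda_i\in[\frac12,1]$.

**Lemma 1 (Duality).** *With $V(I)=\operatorname{span}\{g_i:i\in U(I)\}$,*

$$\rho_\lambda(I)^2=\max\Big\{\mathbb E\operatorname{dist}^2(\bar g,V(I)):\ g_i\in\mathbb R^N,\ \sum_i\lambda_i\|g_i\|^2\le1\Big\}.$$

*Proof.* The left side equals $\min_a\max_\Gamma\mathbb E[b^\top\Gamma b]$, where $\Gamma$ ranges over the compact convex set $\{\Gamma\succeq0:\sum_i\lambda_i\Gamma_{ii}\le1\}$. The minimum is attained by coercivity. The payoff is convex in $a$ and linear in $\Gamma$, so the minimax theorem lets us exchange the two. If $\Gamma$ is the Gram matrix of the $g_i$, minimizing over $a$ projects $\bar g$ onto $V(I)$. ∎

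Full participation needs about $1/\rho$ rounds to reach error $\rho$. This suggests that an interval with averaging error $\rho$ is worth at most $1/\rho$ full rounds, however long it is. Taking the cheapest such account of the whole horizon, we define

$$\boxed{\ T_*=\sup_{\lambda\in\Lambda}T_\lambda,\qquad T_\lambda=\min_{0=t_0<\dots<t_n=T+1}\ \sum_{j=1}^n\frac1{\rho_\lambda\big((t_{j-1},t_j)\big)}.\ }\tag{3}$$

The minimum is also over $n$, and $1/0=\infty$. Always $1\le T_*\le\sqrt2\,(T+1)$.

In the iid case, write $\rho_\lambda(s)$ for the error of an interval of $s$ rounds. Then

$$\frac{T+1}{T_\lambda}\le\max_{0\le s\le T}(s+1)\rho_\lambda(s)\le\frac{2(T+1)}{T_\lambda}.\tag{4}$$

The left inequality follows from $\sum_j(t_j-t_{j-1})=T+1$. The right one follows by spacing the $t_j$ at distance $s+1$.

## 3. Convergence Analysis of Multiscale FedAvg

Each client keeps a multiplier that ties its local model to the server's model. The server needs the weighted mean of these multipliers. It estimates their fast changes from short intervals, and their slow changes from long intervals.

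Group the rounds into $K$ consecutive nonempty *epochs*, discarding any rounds left over. Throughout this section, the scale $s$ ranges over the powers of two in $[1,K]$ unless a range is given. Block $B_n^s$ consists of epochs $(n-1)s+1,\dots,ns$. Suppose that every complete block of scale $s$ has a rule certified by the same vector $\mu^s$. Set

$$\varepsilon_s^2=\sum_i\mu_i^s,\qquad\nu^s=162\mu^s+18\,\mathbb I[s=1]\,w,\qquad\alpha_s^2=\sum_i\nu_i^s,\qquad\beta_{i,s}=\frac{\nu_i^s}{w_i\alpha_s},$$

with $0/0=0$. Thus $\sum_iw_i\beta_{i,s}=\alpha_s$.

All sequences vanish at indices $\le0$. For a sequence $(y_m)$, let $y_n^s$ be its mean over $B_n^s$, and let $d_n^s=y_n^s-y_{n-1}^s$. Define the filter

$$(\Phi d)_n=\begin{cases}3d_{n-2}+4d_{n-3}+2d_{n-4},&n\text{ even},\\ 3d_{n-2}+\frac52d_{n-3}+2d_{n-4}+d_{n-5},&n\text{ odd}.\end{cases}$$

Its row and column sums are at most $9$, so its $\ell_2$ operator norm is at most $9$.

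---

**Algorithm 1: Multiscale FedAvg**

**Initialize** $z_i=0$ and $\eta=1/(2\sqrt{KH})$. For epochs $m=1,\dots,K$:

1. ***Global update.*** The server sets $\hat r_m^s=(\Phi\hat d^s)_{\lceil m/s\rceil}$ and $\hat y_m=\sum_s(\hat r_m^s-\hat r_{m-s}^s)$. It broadcasts
$$\theta_m=\arg\min_{\theta\in\mathcal C}\ \langle\hat y_m,\theta\rangle+\sum_s\frac{\alpha_s}2\|\theta-\theta_{m-s}\|^2.$$
2. ***Local update.*** Client $i$ repeats $H$ times
$$v\leftarrow\arg\max_{\|v\|\le1}\ \langle v,\theta_m-z_i\rangle-\sum_s\frac{\beta_{i,s}}2\|v-y_{i,m-s}\|^2,$$
$$z_i\leftarrow\Pi_{\mathcal C}\big(z_i-\eta(\nabla f_i(z_i;\xi)-v)\big).$$
It sets $y_{i,m}$ to the mean of these $H$ values of $v$.
3. ***Communication.*** In each round of the epoch, every available client sends its block differences $d^s_{i,\lceil m/s\rceil-1}$, one per scale. When a block $B_{n+1}^s$ ends, the server uses its rule $a$ to set $\hat d_n^s=\sum_ia_id_{i,n}^s$.

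**Return** $\bar\theta=\frac1K\sum_m\theta_m$.

---

Both optimization steps are Euclidean projections. An upload contains at most $1+\log_2K$ vectors. The filter looks back at least two blocks, so Step 1 uses only estimates that have already been formed.

### 3.1 Preliminary Lemmata

The first lemma shows that exact block differences recover a sequence, apart from its latest increments.

**Lemma 2 (Reconstruction).** *For any sequence $(y_m)$, let $r_m^s=(\Phi d^s)_{\lceil m/s\rceil}$ and $r_m^0=d_m^1+2d_{m-1}^1$. For $m\le K$,*

$$y_m=(r_m^0-r_{m-1}^0)+\sum_s(r_m^s-r_{m-s}^s).$$

*Proof.* Put $n=\lceil m/s\rceil$ and $P_m^s=3y_{n-2}^s-2y_{n-3}^s$. Then $y_m-P_m^1=r_m^0-r_{m-1}^0$, and $P_m^s=0$ for $s>K$. Substituting $y_k^{2s}=\frac12(y_{2k-1}^s+y_{2k}^s)$ gives

$$P_m^s-P_m^{2s}=\begin{cases}3d_{n-2}^s+d_{n-3}^s-\frac12d_{n-4}^s-2d_{n-5}^s-d_{n-6}^s,&n\text{ even},\\ 3d_{n-2}^s-\frac12d_{n-3}^s-2d_{n-4}^s-d_{n-5}^s,&n\text{ odd}.\end{cases}$$

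In both cases this is $(\Phi d^s)_n-(\Phi d^s)_{n-1}$. Summing over $s$ proves the claim. ∎

Next, let $Y_{i,s}=\sum_{m=1}^K\|y_{i,m}-y_{i,m-s}\|^2$. The local anchors produce a negative multiple of this quantity at every scale.

**Lemma 3 (Local Progress).** *For each client $i$,*

$$\mathbb E[f_i(\bar\theta)-f_i(\theta^*)]\le\frac2{\sqrt{KH}}+\frac1K\,\mathbb E\Big[\sum_m\langle y_{i,m},\theta_m-\theta^*\rangle+\sum_s\frac{\beta_{i,s}}2(s-Y_{i,s})\Big].$$

*Proof.* Drop the index $i$. At local step $k\le KH$, let $z_k$ be the query point, $v_k$ the multiplier, and $m=m(k)$ the epoch. Let $\bar z$ be the mean of the $z_k$, and choose a unit vector $u$ with $\langle u,\bar\theta-\bar z\rangle=\|\bar\theta-\bar z\|$.

By Lipschitz continuity and convexity, $f(\bar\theta)-f(\theta^*)$ is at most the mean over $k$ of $f(z_k)-f(\theta^*)+\langle u,\theta_m-z_k\rangle$. This expression equals

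$$\big[f(z_k)-f(\theta^*)-\langle v_k,z_k-\theta^*\rangle\big]+\langle v_k,\theta_m-\theta^*\rangle+\langle u-v_k,\theta_m-z_k\rangle.$$

The vector $v_k$ is fixed before the $k$th oracle call, and the step direction has second moment at most $4$. Expanding $\|z_{k+1}-\theta^*\|^2$ and telescoping bounds the expected mean of the bracket by $1/(2\eta KH)+2\eta=2/\sqrt{KH}$.

The second term averages to $\frac1K\sum_m\langle y_m,\theta_m-\theta^*\rangle$.

For the third term, optimality of $v_k$ gives, pathwise,

$$\langle u-v_k,\theta_m-z_k\rangle\le\sum_s\frac{\beta_s}2\big(\|u-y_{m-s}\|^2-\|u-v_k\|^2-\|v_k-y_{m-s}\|^2\big).$$

After averaging within an epoch, Jensen's inequality lets us replace $v_k$ by $y_m$ on the right. The sum over $m$ then telescopes to at most $\sum_s\frac{\beta_s}2(s-Y_s)$. ∎

### 3.2 Client Availability and the Server Update

The next lemma is the only step in the analysis of Algorithm 1 that involves participation. Bars on $y,d,r$ denote $w$-weighted sums over clients.

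**Lemma 4 (Averaging-to-Model Inequality).**

$$\mathbb E\sum_{m=1}^K\langle\bar y_m,\theta_m-\theta^*\rangle\le\sum_s\Big(\frac{s\alpha_s}2+\sum_i\frac{w_i\beta_{i,s}}2\,\mathbb EY_{i,s}\Big).$$

*Proof.* By Lemma 2, $\bar y_m-\hat y_m=\sum_s(e_m^s-e_{m-s}^s)$, where

$$e_m^s=\bar r_m^s-\hat r_m^s+\mathbb I[s=1]\,\bar r_m^0.$$

The vectors $d_{i,n}^s$ are determined before block $B_{n+1}^s$ starts, so (2) applies conditionally on them. By Jensen's inequality, $s\|d_{i,n}^s\|^2\le\sum_{m\in B_n^s}\|y_{i,m}-y_{i,m-s}\|^2$. Hence

$$\mathbb E\sum_m\|\bar r_m^s-\hat r_m^s\|^2\le81s\sum_{n\le\lceil K/s\rceil-2}\mathbb E\|\bar d_n^s-\hat d_n^s\|^2\le81\sum_i\mu_i^s\,\mathbb EY_{i,s}.$$

Also $\sum_m\|\bar r_m^0\|^2\le9\sum_iw_iY_{i,1}$. Together these give

$$\mathbb E\sum_m\|e_m^s\|^2\le\sum_i\nu_i^s\,\mathbb EY_{i,s}.\tag{5}$$

Set $\theta_m=\theta^*$ for $m>K$, and let $X_s=\sum_{m=1}^K\|\theta_m-\theta_{m+s}\|^2$. Optimality of $\theta_m$ gives

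$$\langle\hat y_m,\theta_m-\theta^*\rangle\le\sum_s\frac{\alpha_s}2\big(\|\theta_{m-s}-\theta^*\|^2-\|\theta_m-\theta^*\|^2-\|\theta_m-\theta_{m-s}\|^2\big).$$

The sum of the right side over $m\le K$ is at most $\sum_s\frac{\alpha_s}2(s-X_s)$. Summation by parts and Young's inequality give

$$\sum_{m=1}^K\langle e_m^s-e_{m-s}^s,\theta_m-\theta^*\rangle=\sum_{m=1}^K\langle e_m^s,\theta_m-\theta_{m+s}\rangle\le\frac{\alpha_s}2X_s+\frac1{2\alpha_s}\sum_m\|e_m^s\|^2.$$

If $\alpha_s=0$, then $e^s=0$ almost surely by (5), and this term vanishes. Adding the bounds and using (5) completes the proof. ∎

### 3.3 Putting the Pieces Together

Multiply Lemma 3 by $w_i$, sum over $i$, and insert Lemma 4. The terms $Y_{i,s}$ cancel, leaving

$$\mathbb E[F(\bar\theta)-F(\theta^*)]\le\frac1K\sum_ss\alpha_s+\frac2{\sqrt{KH}}\le\frac{5+13\sum_ss\,\varepsilon_s}K+\frac2{\sqrt{KH}}.\tag{6}$$

It remains to choose the epochs.

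**Theorem 1 (Convergence of Multiscale FedAvg).** *Under Assumptions 1 and 2,*

$$\boxed{\ \mathcal E\le C\Big(\frac{\log(2T_*)}{T_*}+\frac1{\sqrt{T_*H}}\Big).\ }$$

*If participation is iid, then*

$$\boxed{\ \mathcal E\le C\Big(\inf_{\lambda\in\Lambda}\frac1T\sum_{s=0}^{T-1}\rho_\lambda(s)+\frac1{\sqrt{TH}}\Big)\le C'\Big(\frac{\log(2T_*)}{T_*}+\frac1{\sqrt{TH}}\Big).\ }\tag{7}$$

*Proof.* Choose $\lambda$ with $T_\lambda\ge T_*/2$. If $T_\lambda<12$, the output $0$ proves the first claim.

Otherwise, let $\tau(t)$ be the minimum in (3) with endpoint $t$ in place of $T+1$, and let $\tau(0)=0$. For $t<t'$,

$$\tau(t')-\tau(t)\le1/\rho_\lambda((t,t')).$$

In particular, $\tau$ rises by at most $\sqrt2$ per round.

Let $t_m$ be the first $t$ with $\tau(t)\ge3m$. Take the epochs $(t_{m-1},t_m]$ for $m\le K=\lfloor T_\lambda/3\rfloor-1$. They are nonempty, $t_K\le T$, and $K\ge T_\lambda/6$. Since $\tau(t_{m+s})-\tau(t_m)\ge3s-\sqrt2\ge s$, every block of scale $s$ has averaging error at most $1/s$. So we may take $\mu^s=\lambda/s^2$, and (6) gives the first claim.

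In the iid case, take one round per epoch and $\mu^s=\rho_\lambda(s)^2\lambda$, for any $\lambda\in\Lambda$. Monotonicity of $\rho_\lambda$ and the bound $\rho_\lambda(0)\ge1/\sqrt2$ turn (6) into the first inequality of (7). For the second, (4) gives $\rho_\lambda(s)\le\min\{1,\,4T/((s+1)T_\lambda)\}$. The mean of this bound over $0\le s<T$ is at most $4(1+\log T_\lambda)/T_\lambda$. ∎

## 4. Lower Bound Analysis

In this section we assume $\max_iw_i\le\frac12$. Some such condition is needed, since a client holding all the weight could solve (1) alone.

In the usual chain construction, a client reveals the next coordinate as soon as it participates. Under a general law, the next direction may instead be revealed gradually, mixed with irrelevant ones. We use tensor products, which carry the irrelevant part forward to every later stage.

### 4.1 Preliminary Lemmata

Let $E=\mathbb R^N$. A *$\lambda$-link of strength* $\delta\in(0,1]$ is a family of vectors $g_i\in E$ such that

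- $\sum_i\lambda_i\|g_i\|^2\le1$;
- $\bar g=\delta e$ for a unit vector $e$;
- the support $A=\{i:g_i\ne0\}$ has weight $w(A)\le\frac34$.

The link *blocks* an interval $I$ if $\mathbb E\operatorname{dist}^2(e,V(I))\ge\frac14$.

**Lemma 5 (Blocking).** *Let $\rho=\rho_\lambda((t,t'))>0$. There are a $\lambda$-link of some strength $\delta$ and points $t=t_0<\dots<t_n=t'$ such that the link blocks every $(t_{j-1},t_j)$ and $n/\delta\le12/\rho$.*

*Proof.* Let $I=(t,t')$ and take a maximizer $g$ in Lemma 1. Split the clients into two groups of weight at most $\frac34$, by filling the first until its weight reaches $\frac14$. Write $D(J)=\operatorname{dist}(\bar g,V(J))$. By the triangle inequality, we can set $g_i=0$ on one group and retain $\mathbb ED(I)^2\ge\rho^2/4$.

Put $a=\rho/4$. Some $\delta\ge a$ satisfies $\mathbb P(D(I)\ge\delta)\ge(a/\delta)^3$, because otherwise

$$\mathbb ED(I)^2\le a^2+\int_a^\infty2x(a/x)^3\,dx=3a^2<\rho^2/4.$$

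Necessarily $\delta\le D(\emptyset)=\|\bar g\|\le1$.

Let $t_j$ be the largest integer in $(t_{j-1},t']$ with $\mathbb P\big(D((t_{j-1},t_j))\ge\delta\big)\ge\frac12$, and stop at $t_n=t'$. For $j<n$, the intervals $(t_{j-1},t_j]$ are disjoint subsets of $I$, and on each the event $D\ge\delta$ has probability below $\frac12$. These events are independent, and $D(I)\ge\delta$ implies all of them. Hence $(a/\delta)^3\le2^{1-n}$, so

$$n\le1+3\log_2(\delta/a)\le3\delta/a=12\delta/\rho.$$

Finally, let $e=\bar g/\|\bar g\|$, and multiply the $e$-component of each $g_i$ by $\delta/\|\bar g\|$. The result is a $\lambda$-link of strength $\delta$.

Suppose that $D(J)\ge\delta$ before this change. Any element $x\bar g+u$ of $V(J)$ with $u\perp e$ then has $\|u\|\ge|x|\delta$, as one sees by dividing by $x$. Its image has squared distance $(1-x)^2\delta^2+\|u\|^2\ge\delta^2/2$ from $\delta e$. So the new family has $\operatorname{dist}^2(e,V(J))\ge\frac12$. For $J=(t_{j-1},t_j)$ this happens with probability at least $\frac12$. ∎

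A *chain* is a finite sequence of links, which we index by $k=1,\dots,K$. Link $k$ has data $g_{k,i},\delta_k,e_k,A_k,V_k$. The *length* of the chain is $\Sigma=\sum_k1/\delta_k$.

Put $\mathbf e_k=e_1\otimes\dots\otimes e_k$ and $\mathbf e_0=1$. The directions reachable by round $t$ will be

$$W_{t,0}=\mathbb R,\qquad W_{t,k}=\sum_{u=1}^tW_{u-1,k-1}\otimes V_k(\{u\})\subseteq E^{\otimes k}.$$

These spaces grow with $t$. We write $P_W$ for the orthogonal projection onto $W$.

Define a Markov sequence of *crossing times* by $\sigma_0=0$ and

$$\mathbb P(\sigma_k\le t\mid\sigma_{k-1}=u)=\mathbb E\|P_{V_k((u,t])}e_k\|^2,\qquad u\le t\le T.$$

The remaining probability goes to an absorbing state $\infty$.

**Lemma 6 (Crossing Identity).** $\ \mathbb E\|P_{W_{t,k}}\mathbf e_k\|^2=\mathbb P(\sigma_k\le t)$.

*Proof.* We use induction on $k$. Both sides equal $1$ for $k=0$. Let $Z_u$ be the orthogonal complement of $V_k((u,t])$ in $V_k((u-1,t])$. Since $W_{u,k-1}$ grows with $u$, we have the orthogonal decomposition

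$$W_{t,k}=\sum_{u=1}^tW_{u-1,k-1}\otimes V_k((u-1,t])=\bigoplus_{u=1}^tW_{u-1,k-1}\otimes Z_u.$$

The two factors of each summand depend on disjoint rounds. With $c_u=\mathbb E\|P_{V_k((u,t])}e_k\|^2$, so that $c_t=0$, independence gives

$$\mathbb E\|P_{W_{t,k}}\mathbf e_k\|^2=\sum_{u=1}^t\mathbb P(\sigma_{k-1}\le u-1)(c_{u-1}-c_u)=\sum_{u=0}^{t-1}\mathbb P(\sigma_{k-1}=u)\,c_u.$$

The last sum is $\mathbb P(\sigma_k\le t)$. ∎

Call a chain *slow* if $\mathbb P(\sigma_K\le T)\le\frac1{16}$.

**Corollary 1 (Short Slow Chains).** *For every $\lambda\in\Lambda$ there is a slow chain of $\lambda$-links of length at most $\Sigma_0$. Here $\Sigma_0=CT_*\log(2T_*)$ in general, and $\Sigma_0=CT_*$ in the iid case.*

*Proof.* Apply Lemma 5 to every gap of an optimal partition in (3). This gives a partition $0=t_0<\dots<t_n=T+1$ whose $j$th gap is blocked by a link of strength $\delta_j$, with

$$n\le\sum_j1/\delta_j\le12T_*.$$

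If link $k$ of a chain blocks $(t,t')$ and $\sigma_{k-1}\ge t$, then $\sigma_k\ge t'$ with conditional probability at least $\frac14$.

List the $n$ links in order, repeating each $\ell=\lceil4\log(16n)\rceil$ times. If the crossing time before the $j$th group is at least $t_{j-1}$, then the one after it is at least $t_j$, except with probability $(3/4)^\ell\le1/(16n)$. So this chain is slow, and its length is at most $12\ell T_*$.

In the iid case, choose $j$ such that $h=t_j-t_{j-1}$ satisfies $h\delta_j\ge(T+1)/(12T_*)$. Use $K=\lceil96(T+1)/h\rceil$ copies of this link, which blocks every interval of at most $h-1$ rounds. Each step satisfies $\sigma_k\ge\min\{\sigma_{k-1}+h,T+1\}$ with conditional probability at least $\frac14$. If $\sigma_K\le T$, fewer than $K/8$ steps do so. By Chernoff's bound, this has probability at most $e^{-K/32}<\frac1{16}$. The length is $K/\delta_j\le1164\,T_*$. ∎

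A randomized query has tiny components in hidden directions, and an exact gradient could reveal them. The next lemma removes this leak.

**Lemma 7 (A Norm That Respects Subspaces).** *Let $\mathcal W$ be a finite family of subspaces of $\mathbb R^n$, and let $\epsilon>0$. There are $\zeta>0$ and a convex $1$-Lipschitz function $\phi$ with $\|y\|\le\phi(y)\le\|y\|+\epsilon$, such that*

$$\phi(y)=\phi(P_Wy)\quad\text{whenever }W\in\mathcal W\text{ and }\operatorname{dist}(y,W)\le\zeta.$$

*Proof.* Add $\mathbb R^n$ to $\mathcal W$ and close the family under intersection. Positive semidefinite forms with equal kernels are comparable. So some $C_0$ satisfies

$$\operatorname{dist}^2(y,W\cap W')\le C_0\big(\operatorname{dist}^2(y,W)+\operatorname{dist}^2(y,W')\big)$$

for all $y$ and all $W,W'\in\mathcal W$. Set $c_k=\epsilon^2(2C_0+2)^{-k}$, $\zeta^2=c_n$, and

$$\phi(y)=\max_{W'\in\mathcal W}\big(\|P_{W'}y\|^2+c_{\dim W'}\big)^{1/2}.$$

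Only the last property needs proof. Let $\operatorname{dist}(y,W)\le\zeta$, and let a subspace $W'$ of dimension $k$ attain the maximum. It also maximizes the score $c_{\dim W'}-\operatorname{dist}^2(y,W')$. Comparison with $\mathbb R^n$ gives $\operatorname{dist}^2(y,W')\le c_k$.

If $W'\not\subseteq W$, then $W\cap W'$ has score at least $c_{k-1}-2C_0c_k=2c_k$, a contradiction. So the maximum at $y$ is attained by a subspace of $W$, and the same holds at $P_Wy$. On such subspaces, the two points have equal projections. ∎

### 4.2 From Chains to Client Losses

Fix a chain of $\lambda$-links of length $\Sigma$. Put

$$r_0=\frac1{2\sqrt\Sigma},\qquad r_k=\frac{r_0}{\sqrt{\delta_k}}\quad(1\le k\le K),\qquad r_{K+1}=\frac12.$$

The variable is $x=(u_k,v_k)_{k=1}^K$ with $u_k,v_k\in E^{\otimes k}$, and $v_0=r_1$ is a constant. Write $u\cdot g$ for contraction of the last tensor factor, so that $(y\otimes g')\cdot g=\langle g',g\rangle y$. With $\hat g=g/\|g\|$, define affine maps $L_i$ and test vectors $\psi_i$ by

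$$(L_ix)_k=\begin{cases}u_k\cdot\hat g_{k,i}-\langle\hat g_{k,i},e_k\rangle v_{k-1},&i\in A_k,\\ r_0\,(v_k/r_{k+1}-u_k/r_k),&i\notin A_k,\end{cases}
\qquad
\psi_{i,k}=\begin{cases}\dfrac{\|g_{k,i}\|}{\delta_kr_k}\,\mathbf e_{k-1},&i\in A_k,\\[2mm] \dfrac{\mathbf e_k}{r_0\,w(A_k^c)},&i\notin A_k.\end{cases}$$

Each component of $L_i$ involves two blocks, through maps of norm at most $1$. Each block appears at most twice. So the linear part of $L_i$ has norm at most $2$.

The point $x^*$ with $u_k=r_k\mathbf e_k$ and $v_k=r_{k+1}\mathbf e_k$ has $\|x^*\|^2\le\frac34$, and $L_ix^*=0$ for every $i$.

Since $\sum_iw_ig_{k,i}=\delta_ke_k$,

$$\sum_iw_i\langle\psi_i,L_ix\rangle=\sum_k\Big(\frac{\langle v_k,\mathbf e_k\rangle}{r_{k+1}}-\frac{\langle v_{k-1},\mathbf e_{k-1}\rangle}{r_k}\Big)=2\langle x,\chi\rangle-1,\tag{8}$$

where $\chi$ is the unit vector with $\mathbf e_K$ in the slot $v_K$. Moreover,

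$$\sum_i\lambda_i\|\psi_i\|^2\le r_0^{-2}\sum_k(\delta_k^{-1}+32)\le132\,\Sigma^2.\tag{9}$$

**Mixing chains.** Inequality (9) controls the test vectors only on average. Consider the vectors $(\|\psi_i\|^2)_i$ produced by all slow chains, for all $\lambda\in\Lambda$. Their convex hull contains a point whose coordinates are all below $144\Sigma_0^2$. Otherwise, separation would give a probability vector $\kappa$ with $\sum_i\kappa_i\|\psi_i\|^2\ge144\Sigma_0^2$ for every slow chain. This would contradict Corollary 1 and (9) for $\lambda=w+\kappa$.

Write this point as a finite mixture of slow chains, with weights $\gamma_j>0$. On the direct sum $\mathcal H$ of their variable spaces, put

$$L_ix=\big(\sqrt{\gamma_j}\,L_i^j(x^j/\sqrt{\gamma_j})\big)_j.$$

Form $x^*$, $\psi_i$ and $\chi$ by stacking those of the chains, with factors $\sqrt{\gamma_j}$. The linear part of $L_i$ still has norm at most $2$. Also $\|x^*\|\le1$, $L_ix^*=0$ and $\|\psi_i\|\le12\Sigma_0$. By (8) and Lemma 6,

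$$\sum_iw_i\|L_ix\|\ge\frac{1-2\langle x,\chi\rangle}{12\Sigma_0},\qquad\mathbb E\|P_{\mathcal H_T}\chi\|^2\le\frac1{16},\tag{10}$$

where $\mathcal H_T$ is defined next.

**What each party can know.** Define three subspaces by imposing the following conditions in every chain.

- $\mathcal H_t$ consists of the points with $u_k,v_k\in W_{t,k}$.
- $\mathcal H_t^i$ consists of the points with $u_k\in W_{t-1,k}+W_{t-1,k-1}\otimes g_{k,i}$ and $v_k\in W_{t-1,k}$.
- $\mathcal Y_t^i$ consists of the vectors in the codomain of $L_i$ whose components of tensor order $k$ lie in $W_{t-1,k}$, for each $k$.

The definition of $W_{t,k}$ gives

$$\mathcal H_{t-1}\subseteq\mathcal H_t^i\subseteq\mathcal H_{t+1}^i,\qquad\mathcal H_t^i\subseteq\mathcal H_t\ \text{ if }i\in S^t.\tag{11}$$

With $L_i^\top$ the adjoint of the linear part, we also have

$$L_i\mathcal H_t^i\subseteq\mathcal Y_t^i,\qquad L_i^\top\mathcal Y_t^i\subseteq\mathcal H_t^i.\tag{12}$$

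To check (12), first let $i\in A_k$. Contraction maps $u_k\in W_{t-1,k-1}\otimes E$ into $W_{t-1,k-1}$. The adjoint sends $y$ to $y\otimes\hat g_{k,i}$ in slot $u_k$, and to a multiple of $y$ in slot $v_{k-1}$. If instead $i\notin A_k$, then $g_{k,i}=0$, and component $k$ only combines vectors of $W_{t-1,k}$.

**The losses.** Let $\phi_i$ come from Lemma 7, applied to the spaces $\mathcal Y_t^i$ for all $t\le T$ and *all possible* schedules $(S^1,\dots,S^T)$. Use a common $\zeta$, and set

$$h_i(x)=\tfrac12\phi_i(L_ix).$$

These functions are convex and $1$-Lipschitz, and do not depend on the realized schedule.

Let $P$ project onto $\mathcal H_t^i$, and suppose $\|x-Px\|<\zeta/2$. By (12), $L_ix$ is within $\zeta$ of $\mathcal Y_t^i$, and its projection there is $L_iPx$. Thus $h_i=h_i\circ P$ on this open set, and on it

$$h_i(x)=h_i(Px),\qquad\partial h_i(x)=\partial h_i(Px)\subseteq\mathcal H_t^i.\tag{13}$$

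### 4.3 Putting the Pieces Together

**Theorem 2 (Lower Bound for Every Law).** *Let Assumption 2 hold and let $\max_iw_i\le\frac12$. For all $T,H\ge1$,*

$$\boxed{\ \mathcal E\ge c\Big(\frac1{T_*\log(2T_*)}+\frac1{\sqrt{TH}}\Big).\ }$$

*If participation is iid, then*

$$\boxed{\ \mathcal E\ge c\Big(\frac1{T_*}+\frac1{\sqrt{TH}}\Big).\ }$$

*Both bounds hold even for oracles that return exact values and subgradients.*

*Proof.* Let $D=\dim\mathcal H$, and let $Q:\mathcal H\to\mathbb R^d$ be a uniformly random linear isometry. Take $\mathcal C$ to be the unit ball and $f_i(\theta)=h_i(Q^\top\theta)$. The oracle returns the value and the subgradient of least norm.

Fix the schedule and the method's random seed. Consider an *ideal run*, in which a query $\theta$ by client $i$ in round $t$ is answered as if $Q^\top\theta$ were $P_{\mathcal H_t^i}Q^\top\theta$. By (13), this answer depends on $Q$ only through its restriction to $\mathcal H_t^i$. By (11) and induction, the same is true of everything client $i$ has seen by round $t$. Likewise, the server's view after round $t$ depends only on the restriction of $Q$ to $\mathcal H_t$.

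Suppose that $P$ is a projection and $\theta\in\mathcal C$ is determined by $QP$. Given $QP$, the rest of $Q$ is a uniform isometry into the orthogonal complement of the range of $QP$. Hence

$$\mathbb E\|(I-P)Q^\top\theta\|^2\le D/(d-D).\tag{14}$$

There are at most $NTH$ queries. As $d\to\infty$, with probability tending to one, all ideal queries lie in the open sets where (13) holds. On that event the real and ideal runs coincide.

By (14) and (10), the ideal output satisfies $\mathbb E\langle Q^\top\hat\theta,\chi\rangle\le\frac14+o(1)$, where we now also average over the schedule and the seed. The losses are bounded on $\mathcal C$, so (10) gives, for the real output,

$$\mathbb EF(\hat\theta)\ge\frac1{48\Sigma_0}-o(1).$$

On the other hand, $F(\theta^*)\le F(Qx^*)\le\epsilon/2$. Since $Q$ is independent of the schedule and the seed, some fixed $Q$ has at least the average error. Letting $d\to\infty$ and then $\epsilon\to0$ gives $\mathcal E\ge1/(48\Sigma_0)$.

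The second term is classical [22]. Give every client the function $\max_{k\le n}(x_k-k\zeta)$, where $x=Q^\top\theta\in\mathbb R^n$ and $n=TH+1$. In the ideal run, answer the $k$th of each client's $TH$ calls using only the first $k$ pieces. That query then depends only on the first $k-1$ columns of $Q$. By (14), its coordinates $k,\dots,n$ are below $\zeta/2$ in absolute value with probability $1-o(1)$, so the two runs again coincide. With probability $1-o(1)$ the output has value at least $-(n+1)\zeta$, while the minimum is at most $-1/\sqrt n$. Letting $\zeta\to0$ gives $\mathcal E\ge1/\sqrt{TH+1}$.

Averaging the two bounds proves the theorem. ∎

## 5. Agnostic Operation

We now take participation to be iid with an unknown law. Let $\pi_i=\mathbb P(i\in S^t)$, $\pi=\min_i\pi_i>0$ and $\ell=\log(NT)$, with $N\ge2$. Algorithm 1 uses the law only through its rules and certificates, and these can be learned.

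**Lemma 8 (Learning a Rule).** *From $n$ observed disjoint intervals of $s$ rounds, one can construct a rule for $s$ fresh rounds and a vector $\mu$ that certifies it with probability at least $1-T^{-2}$. For every $\lambda\in\Lambda$,*

$$\mathbb E\sum_i\mu_i\le32\rho_\lambda(s)^2+N(20+8\ell)/n.$$

*Proof.* For $B\succeq0$, define

$$\Psi(B)=\min_{\operatorname{diag}\mu\succ B}\ \sum_i\mu_i-4\log\det(\operatorname{diag}\mu-B).$$

At the minimizer, $\Gamma(B)=4(\operatorname{diag}\mu-B)^{-1}$ has unit diagonal. Also $\Psi(0)<0$.

Let $U_1,\dots,U_n$ be the observed sets of clients, and let $B_0=0$. Put $\Gamma_j=\Gamma(B_{j-1})$. For a set $U$, let $b_j(U)$ minimize $b^\top(\Gamma_j+I)b$ subject to $b_i=w_i$ for $i\notin U$. Then set

$$B_j=B_{j-1}+b_j(U_j)b_j(U_j)^\top.$$

The minimum defining $b_j(U_j)$ is at most $2$, because $b=w$ is feasible. Its conditional mean is at most $4\rho_\lambda(s)^2$, by Lemma 1 applied to the Gram matrix $(\Gamma_j+I)/4$.

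Keep the previous minimizer in $\Psi$, and write $b=b_j(U_j)$. The determinant lemma gives

$$\Psi(B_j)-\Psi(B_{j-1})\le-4\log(1-b^\top\Gamma_jb/4)\le2b^\top\Gamma_jb.$$

Thus $\mathbb E\Psi(B_n)\le8n\rho_\lambda(s)^2$. The last minimizer $\mu'$ satisfies $\operatorname{diag}\mu'\succ B_n$ and

$$\Psi(B_n)\ge\sum_i(\mu_i'-4\log\mu_i')\ge\tfrac12\sum_i\mu_i'-5N.$$

Hence $\mathbb E\sum_i\mu_i'\le16n\rho_\lambda(s)^2+10N$.

It remains to pass to fresh rounds. Let $X_j=\frac12b_j(U_j)b_j(U_j)^\top$, and let $\bar X_j$ be its mean given the past. Since $0\preceq X_j\preceq I$, we have $\log\mathbb E[e^{-X_j}\mid\text{past}]\preceq-\bar X_j/2$.

Lieb's theorem gives $\mathbb E\operatorname{tr}e^{Z+X}\le\operatorname{tr}e^{Z+\log\mathbb Ee^X}$ for fixed symmetric $Z$ and random symmetric $X$ [23, Cor. 3.3]. Applying it $n$ times gives $\mathbb E\operatorname{tr}\exp\sum_j(\bar X_j/2-X_j)\le N$. By Markov's inequality, with probability at least $1-T^{-2}$,

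$$\sum_j\mathbb E_U[b_j(U)b_j(U)^\top]\preceq2B_n+8\ell I.$$

On this event, the rule with residual $\frac1n\sum_jb_j(U)$ is certified by $\mu=(2\mu'+8\ell\mathbf 1)/n$. ∎

**Theorem 3 (Agnostic Convergence).** *There is a method that knows $w,T,H$ but not $q$, whose expected error is at most either bound in (7) plus*

$$\boxed{\ C\,\frac{\sqrt N\,\log^2(NT)}{(\pi T)^{3/2}}.\ }$$

*Proof.* We may assume $\pi T\ge C_1\ell$ for a large universal $C_1$, since otherwise the claim is trivial.

Observe the first $\lfloor T/2\rfloor$ rounds, and let $\hat\pi$ be half the smallest empirical participation frequency. By Chernoff's bound, $\pi/4\le\hat\pi\le\pi$ with probability at least $1-1/T$. Put $s_0=4\ell/\hat\pi$. On this event, $s_0\le16\ell/\pi\le T/8$. If $s_0>T/8$, output $0$.

For dyadic $s<s_0$, use Lemma 8 with $n\ge T/(4s)$ intervals from the observed rounds. This gives

$$\mathbb E\varepsilon_s\le6\rho_\lambda(s)+C\sqrt{N\ell s/T}.$$

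For dyadic $s\ge s_0$, use the rule $a_i=w_i\mathbb I[i\in U]$. By Jensen's inequality it is certified by $(1-\pi)^sw$. On the event above, it is therefore certified by $T^{-4}w$.

Run Algorithm 1 on the remaining rounds, with one round per epoch. The estimate $\hat\pi$ or some certificate fails with probability $O(1/T)$, and the error is always at most $2$. Otherwise, (6) applies conditionally on the observed rounds. Summing $s\,\mathbb E\varepsilon_s$ over dyadic $s\le16\ell/\pi$ gives the claim. ∎

Once $T\ge N\log^4(NT)/\pi^3$, the extra term is $O(1/T)$ and is absorbed by (7). The next result shows that the knowledge of the weights and some burn-in are both necessary.

**Proposition 1 (Limits of Agnostic Methods).** *The following hold for every $H$.*

1. *If the target is $w=p$ and the method knows neither $p$ nor $q$, its error is at least $1/(8\sqrt T)$ on some two-client instance.*
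2. *Let $w$ be uniform, $3\mid N$ and $T\le\sqrt N/2$. Any method that does not know $q$ has error at least $\frac15$ on some instance whose law has $\mathcal E\le C/\sqrt T$.*

*Proof.* In both parts, one client participates per round, $\mathcal C=[-1,1]$, and each loss is $\theta$ or $-\theta$.

For part 1, give the two clients opposite signs. Draw the first with probability $\frac12+\epsilon$ or $\frac12-\epsilon$, where $\epsilon=1/(8\sqrt T)$. The objectives are $\pm2\epsilon\theta$, so the two errors of any output sum to $4\epsilon$. The two schedule laws have Kullback–Leibler divergence at most $\frac16$, and hence total variation distance below $\frac12$. So one of the expected errors is at least $\epsilon$.

For part 2, give one sign to a random third of the clients, and the opposite sign to the rest. Let $q$ choose a fair sign and then a uniform client with that sign. The objective is $\pm\theta/3$, according to the majority sign.

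Condition on the sequence of drawn signs. With probability at least $\frac58$ no client repeats, and the identities are then uniformly distributed over distinct tuples, whichever sign is the majority. So one of the two cases has expected error at least $\frac58\cdot\frac13>\frac15$.

With $q$ known, the rule $a_i=w_i\,\#\{t\le s:i\in S^t\}/(s\pi_i)$ is certified by $4w/(3s)$. Then (7) gives $\mathcal E\le C/\sqrt T$. ∎

## 6. Evaluation on Participation Models

We evaluate the bounds analytically in three settings.

**The objective of [2].** Let participation be iid with $q(\emptyset)=0$, and let $w=p$. The unweighted mean of one round is unbiased. By Jensen's inequality, as in the sample-to-model inequality of [2], its average over $s$ rounds is certified by $p/s$. Now set to zero the residual of each client seen in the next $s$ rounds. This gives $\rho_\lambda(2s)^2\le e^{-\pi s}/s$, so (7) yields

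$$\mathcal E\le C\Big(\min\Big\{\frac1{\sqrt T},\frac1{T\sqrt\pi}\Big\}+\frac1{\sqrt{TH}}\Big).$$

By Theorem 3, knowing $p$ alone suffices for this rate, up to the lower-order term. By Proposition 1, a method that does not know $p$ cannot in general improve on $1/\sqrt T$.

**Clients without positive correlation.** Let participation be iid with $\mathbb P(i,j\in S^t)\le\pi_i\pi_j$ for $i\ne j$. This covers independent clients, one client per round, and uniform cohorts. For $T\ge1/\pi$,

$$T_*\asymp\frac T{1+B},\qquad B^2=\sum_i\frac{w_i^2}{\pi_i^2}.$$

For the upper bound on $T_*$, a vector held by client $i$ alone gives $\lambda_i\rho_\lambda(s)^2\ge w_i^2(1-\pi_i)^s$. Taking $s=\lfloor1/(2\pi_i)\rfloor$ and summing over $i$ shows that the maximum in (4) is at least $B/4$. It is also at least $1/\sqrt2$.

For the lower bound, use the rule $a_i=w_i\mathbb I[i\in U]/\mathbb P(i\in U)$. Its residual is centered, and its covariance has nonpositive off-diagonal entries. Such a matrix is at most twice its diagonal. So the rule is certified by

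$$\mu_i=\frac{2w_i^2}{e^{s\pi_i}-1}\le\frac{4w_i^2}{(s\pi_i)^2}.$$

Hence $\rho_\lambda(s)\le2B/s$ for $\lambda_i=w_i+w_i^2/(\pi_iB)^2$, and (4) applies.

If all $\pi_i$ are equal, the exponential decay gives $\sum_s\rho_\lambda(s)=O(1+B)$, and the logarithm disappears. For uniform weights, uniform cohorts of size $M$, and $T\ge N/M$,

$$\mathcal E\asymp\frac{1+\sqrt N/M}T+\frac1{\sqrt{TH}}.$$

Cohorts of size $\sqrt N$ are thus as good as full participation. The same threshold is familiar from smooth mini-batch methods [17].

**Equal frequencies, different rates.** Place $N=k^2$ equally weighted clients on a grid, with $T\ge k\ge2$. In each model below, $k$ clients participate per round, and each client has frequency $1/k$.

| Participating set | Order of $T_*$ |
|---|---|
| A uniformly random $k$-subset | $T$ |
| A uniformly random row or column | $T$ |
| A uniformly random row | $T/\sqrt k$ |
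| The rows in cyclic order | $T/k$ |

The first line was just proved.

For the second, let $X_r$ be $2k/s$ times the number of appearances of row $r$ in $s$ rounds. Define $X'_c$ for column $c$ in the same way, using the next $s$ rounds. The residual $b_{rc}=k^{-2}(1-X_r)(1-X'_c)$ defines a rule. The vectors $X$ and $X'$ are independent, with mean $\mathbf 1$ and covariance at most $(2k/s)I$. So $4w/s^2$ certifies the rule, and (4) applies.

For the third, the first setting gives $(s+1)\rho_\lambda(s)=O(\sqrt k)$. Assigning orthonormal vectors to the rows in Lemma 1 gives the matching bound at $s=k$.

For the fourth, any $k$ consecutive rounds have averaging error zero. Any $\lfloor k/2\rfloor$ rounds miss at least half the weight, and so have averaging error at least $1/\sqrt8$.

The second and third models have the same marginals and cohort size. In both, the mean of one round has constant worst-case variance. Yet their effective horizons differ by a factor of order $N^{1/4}$, so these statistics do not determine the rate.

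## 7. Conclusion

The round complexity of nonsmooth convex FL is determined, up to logarithms, by how accurately the participation process lets the server form one weighted average. This holds for arbitrary correlation between clients and arbitrary variation of the law over time. For iid participation, the bounds match for every number of local steps up to one logarithm, and the law need not be known after a polynomial burn-in.

Several questions remain open. We have not removed the logarithmic gaps, or found the shortest burn-in. For time-varying laws with $H<T_*$, the dependence on $H$ is not settled. The lower bound concerns dimension-free guarantees, and its instances have dimension exponential in the number of links. Finally, both proofs use independence across rounds, and we do not know what replaces $T_*$ under Markovian availability.
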